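# Creativity by Recombination: Reaching Correct Strategies Outside the Sampled Bank

Claude

*Autonomous unpublished manuscript*

## Abstract

Distributional Creative Reasoning (DCR) models training as a flow over all reasoning traces. On real tasks it has been run by reweighting a small bank of samples, which cannot produce a strategy that the bank lacks. We prove that recombination closes this gap when solutions are built from interchangeable sub-solutions, even if that structure is hidden. First, for every context-free verifier, random verified crossovers within a polynomial bank of uniform solutions regenerate the *entire* uniform distribution on correct traces in polynomial time. The algorithm sees no grammar, parse, or partial reward, and the grammar may be ambiguous. Second, a polynomial population can follow a path of such policies to traces that are exponentially rare at the start. It needs only that the *rules* it will later use do not become rare along the way. Third, under the same condition and for compositional kernels, the DCR flow and its equilibrium can be sampled in polynomial time. Every output is verified correct. Reweighting needs an exponential bank on tasks in the same class.

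## 1 INTRODUCTION

**The theory of creative training outruns its samples.** Ruiz Luyten and van der Schaar (2026) show that scalar objectives leave the distribution among correct traces unprotected. Adding entropy and a creativity kernel produces a flow with a unique diverse equilibrium. That flow has one coordinate for each of exponentially many traces. Their experiments on real text optimize over at most 64 sampled traces per prompt, and they note that this gives no evidence about discovering strategies outside the bank.

**A larger bank is not enough.** Suppose a solution involves many decisions and training shifts each of them moderately. The trained policy is then almost disjoint from the initial one, and no bank of subexponential size contains a typical trace of the equilibrium (Proposition 6.1).

**Solutions have parts.** A proof of a lemma can be replaced by another proof of that lemma, and a subexpression by another of equal value. A small bank can therefore contain every useful *part* while containing almost none of the solutions. An outcome verifier, however, does not say where the parts are or which ones are interchangeable.

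**Our question.**

> *Can a polynomial population, scoring only complete traces, realize the distributions that DCR prescribes, including those supported on solutions it has never sampled?*

**Our answer.** It can on compositional tasks, and the basic operation is elementary. Pick two traces, swap a random segment, and keep the offspring if both are verified, with a Metropolis correction for nonuniform targets.

**What the theory shows.** The population chain need not mix, and we do not follow its trajectory. Instead, we show that it soon resembles independent draws from a random policy that crossover leaves almost unchanged. Every such policy factorizes along the hidden grammar. It is therefore determined by polynomially many rule frequencies, which a polynomial population can carry.

**Contributions.**

1. **Regeneration.** A polynomial bank and a black-box context-free verifier yield a polynomial-time, nearly uniform sampler of correct traces (Theorem 4.1).
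2. **Transport.** Recombination follows a path of policies without exponential error growth (Theorem 5.1).
3. **DCR beyond the bank.** The DCR flow and its equilibrium can be sampled over the whole correct set (Theorem 5.2).
4. **Limits.** Reweighting fails exponentially, and no algorithm avoids a dependence on rule frequencies (Section 6).

**Roadmap.** Section 2 reviews earlier work, and Section 3 defines the tasks and moves. Sections 4–6 state the results, and Section 7 discusses their scope. All proofs are in Appendices A–E.

## 2 RELATED WORK

**The coverage barrier.** With outcome feedback, the cost of improving a policy is generally governed by how well the base model covers entire good traces (Foster et al., 2025; Mousavi-Hosseini and Erdogdu, 2026). Process rewards or an approximate value function can reduce this to a per-step requirement (Mousavi-Hosseini and Erdogdu, 2026; Rohatgi et al., 2025). We use neither. Initializing a Markov chain from data also helps, with a bank that grows with the number of modes (Koehler et al., 2025). Our targets can have exponentially many isolated modes.

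**Recombination.** Crossover is used in search with language models. Xu et al. (2026) argue that spliced traces can leave the model's typical set, without a guarantee of correctness. Brandenberger et al. (2026) study a query model of guided genetic operators. On the mathematical side, Rabinovich et al. (1992) characterize equilibria of symmetric quadratic systems. Convergence rates are known for unconstrained crossover (Rabani et al., 1998) and for high-temperature Ising models (Caputo and Sinclair, 2024). Simulating general quadratic systems is PSPACE-hard (Arora et al., 1994). Our crossover and exchange moves are those of evolutionary Monte Carlo (Liang and Wong, 2000).

**Sampling formal languages.** Given an explicit ambiguous context-free grammar, Gore et al. (1997) sample in quasi-polynomial time. Polynomial time was reached for automata by Arenas et al. (2019), and for grammars by Meel and de Colnet (2024). These algorithms read the grammar. Learning it first is not a general option: under cryptographic assumptions, context-free languages cannot be learned efficiently under arbitrary distributions, even with membership queries (Angluin and Kharitonov, 1995).

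**Where this paper differs.** We know of no earlier polynomial-time guarantee for sampling a context-free language from examples and black-box evaluations alone. The proof borrows three tools:

- local stationarity (Liu et al., 2024);
- decorrelation by conditioning (Montanari, 2008; Raghavendra and Tan, 2012);
- the annealing identity of Jarzynski (1997) and Neal (2001).

The new ingredient is a quantitative rigidity lemma for hidden grammars (Lemma B.2), through which these tools give global guarantees.

## 3 COMPOSITIONAL TASKS AND VERIFIED CROSSOVER

### 3.1 Goals, Rules, and Parses

Fix a prompt, a finite vocabulary $\mathcal V$, a length $T\ge2$, and a nonempty set $\mathcal C\subseteq\mathcal V^T$ of correct traces. A *segment* is a nonempty interval of positions.

A **goal** $g$ consists of a segment $I_g$, a nonempty set $X_g$ of fillings of that segment, and a nonempty set $O_g$ of fillings of its complement. We require

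$$R_g:=O_g\times X_g\subseteq\mathcal C .$$

Thus any solution of the goal works in any context that asks for it. The *root* goal has the full segment and $R_{\rm root}=\mathcal C$.

A **rule** $r$ has a head goal $g$ and a *box* $B_r\subseteq R_g$. There are two kinds.

- A *terminal* rule has $|I_g|=1$, no children, and $B_r=O_g\times\{a\}$ for some $a\in X_g$.
- A *binary* rule has children $g_1,g_2$ whose segments partition $I_g$. Its box is $B_r=O_g\times X_{g_1}\times X_{g_2}$, and it must lie in $R_g\cap R_{g_1}\cap R_{g_2}$.

A **parse** of $y$ is a tree of rules whose boxes all contain $y$. The top rule is headed by the root, and each child goal heads the rule below it. A parse has $2T-1$ rules. A *decomposition* is a collection of goals and rules, and $N$ denotes their total number. **Our algorithms are given only an upper bound on $N$.**

### 3.2 Admissible Policies

Swapping a segment between $y$ and $y'$ produces *offspring* $\tilde y,\tilde y'$. A real- or vector-valued function $F$ on $\mathcal C$ is **separable** if

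$$F(y)+F(y')=F(\tilde y)+F(\tilde y')$$

whenever $y,y'\in R_g$ and the swapped segment is $I_g$. Separable functions form a vector space.

A policy $\pi$ is **admissible** if its support is $\mathcal C$ and $\log\pi$ is separable. We access $\pi$ through an oracle for an unnormalized weight $w\propto\pi$, which vanishes off $\mathcal C$. We write $H\ge1$ for a known bound on $-\log\pi$ over $\mathcal C$. The uniform policy is always admissible, with $H=O(T\log|\mathcal V|)$, and its oracle is the verifier.

**Proposition 3.1** (Context-free tasks)**.** *Let $\mathcal C$ be the length-$T$ strings of a possibly ambiguous grammar in Chomsky normal form with $G$ productions. Let $\sigma_t$ be the state, after $t$ tokens, of any deterministic automaton with $Q$ states. There is a decomposition with $N=O(GQ^3T^3)$ in which every correct trace has a parse and every function $\sum_tF_t(\sigma_{t-1},y_t)$ is separable.*

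This covers expressions with polynomially many intermediate values, terms with polynomially many types, and proof trees over polynomially many statements. It allows finite-state base policies, additive utilities, and pooled token or $n$-gram features.

### 3.3 The Moves

A population has members $Y_{i,s}$, with columns $i\le n$ and levels $s=0,\dots,k$. Level $s$ targets an admissible policy $\pi_s\propto w_s$.

1. **Crossover.** For two members $y,y'$ of level $s$ and a segment, replace them by their offspring with probability $\min\{1,\ w_s(\tilde y)w_s(\tilde y')/(w_s(y)w_s(y'))\}$.
2. **Exchange.** For $y$ at level $s$ and $y'$ at level $s+1$, interchange them with probability $\min\{1,\ w_s(y')w_{s+1}(y)/(w_s(y)w_{s+1}(y'))\}$.
3. **Refresh.** Replace a member of level $0$ by a new sample from $\pi_0$.

Each move is reversible for $\Pi_k:=\bigotimes_{s\le k}\pi_s^{\otimes n}$, and every member stays correct. To **stir** for time $t$, give each available move an independent rate-one Poisson clock and stop at an independent uniform time in $[0,t]$. Running times count expected oracle calls, samples, and arithmetic operations.

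## 4 REGENERATION FROM A FINITE BANK

Given a bank of $n$ traces, shuffle it, stir it as a single level using crossovers only, and output the first member. Let $q_{\rm bank}$ be the output law *conditional on the bank*. Restarting from the same bank gives arbitrarily many independent draws from $q_{\rm bank}$.

**Theorem 4.1** (Regeneration Theorem)**.** *Let $\pi$ be admissible and $\varepsilon\in(0,1)$. There are $n,t=\mathrm{poly}(T,N,H,1/\varepsilon)$ such that, for a bank of $n$ independent samples from $\pi$,*

$$\mathbb E_{\rm bank}\,\mathrm{TV}(q_{\rm bank},\pi)\le\varepsilon+\pi(\text{traces with no parse}).$$

*In particular, take any context-free verifier with $G$ productions and a bank of uniform solutions. Verified crossover samples uniformly from $\mathcal C$, with expected error at most $\varepsilon$, in time $\mathrm{poly}(T,G,\log|\mathcal V|,1/\varepsilon)$.*

**Interpretation.** Conditioning on the bank is what gives the theorem content. Every reweighting of the bank is at distance at least $1-n\max_y\pi(y)$ from $\pi$, which is almost one when the mass is spread over exponentially many solutions. Crossover brings this distance down to $\varepsilon$.

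By coupling, $k$ draws from $q_{\rm bank}$ contain as many distinct strategies in expectation as $k$ draws from $\pi$, up to $k\,\mathrm{TV}(q_{\rm bank},\pi)$. This holds for every definition of "strategy" at once.

## 5 FOLLOWING THE DCR FLOW

### 5.1 Persistence of Rules

For a set $\mathcal R$ of rules and $r\in\mathcal R$, let $U_r(\mathcal R)$ be the traces having a parse that lies in $\mathcal R$ and uses $r$. Call $\mathcal R$ a **$\gamma$-core** of $\pi$ if $\pi(U_r(\mathcal R))\ge\gamma$ for all $r\in\mathcal R$. Its *deficit* is the $\pi$-mass of traces with no parse in $\mathcal R$.

Consider a path $(\pi_\tau)$ of policies, all admissible for one decomposition. It is **$(\gamma,\Delta)$-persistent** if each $\pi_\tau$ has a $\gamma$-core $\mathcal R_\tau$ of deficit at most $\Delta$, and these sets decrease with $\tau$. Rules may therefore die out, but discarded rules may not become important again. The name follows an analogous condition on modes in Woodard et al. (2009).

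### 5.2 The Conveyor

For a path on $[0,1]$, let level $s$ target the policy at time $s/m$, for $s=0,\dots,m$. Start with an empty population. In each phase $k=0,\dots,m$:

1. move every member up one level;
2. fill level $0$ with $n$ new samples from $\pi_0$;
3. stir for time $t$ using all three moves.

Finally, output $Y_{1,m}$.

**Theorem 5.1** (Transport Theorem)**.** *Let $\varepsilon\in(0,1)$ and $\ell\ge1$. Suppose $\tau\mapsto\log\pi_\tau(y)$ is $\ell$-Lipschitz for every $y\in\mathcal C$, and the path is $(\gamma,\Delta)$-persistent with $\Delta\le\varepsilon^2/(512\ell^2)$. For suitable $m,n,t=\mathrm{poly}(T,N,H,\ell,1/\gamma,1/\varepsilon)$, the conveyor's output is within $\varepsilon$ of the final policy in total variation.*

**Interpretation.** The final-to-initial density ratio may be as large as $e^{\ell}$, yet the cost is polynomial in $\ell$. The population has to retain the rules, but it need not retain any particular solution.

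### 5.3 The DCR Flow and Its Equilibrium

On policies supported on $\mathcal C$, the flow of Ruiz Luyten and van der Schaar (2026) is

$$\partial_\tau\log p_\tau(y)=U(y)+\beta_{\rm KL}\log p_{\rm base}(y)-2\lambda\beta\,(Kp_\tau)(y)-A\log p_\tau(y)-\text{const}(\tau).\tag{1}$$

Here $U$ is the utility, $K$ is the creativity kernel, and $A>0$ is the combined entropy and KL weight. Write $K(y,y')=\langle\Phi(y),\Phi(y')\rangle$ with $\|\Phi\|\le1$. Let $p^\star$ be the equilibrium, which maximizes the regularized DCR objective among policies supported on $\mathcal C$. Set

$$b=2\lambda\beta,\qquad f=\frac{U+\beta_{\rm KL}\log p_{\rm base}}{A},\qquad D=\operatorname{osc}(\log p_0-f),$$

$$\Lambda=1+b/A,\qquad \Gamma=A+AD+4b,$$

where $\operatorname{osc}$ is the maximum minus the minimum over $\mathcal C$.

**Theorem 5.2** (Polynomial-time DCR)**.** *There is an absolute constant $c_0>0$ with the following property. Let $p_0$ be admissible, and let $f$ and $\Phi$ be separable. Fix $\varepsilon\in(0,1)$ and a horizon $\tau_*$, and put $\ell=1+\Gamma\tau_*$. Suppose the flow (1) is $(\gamma,\Delta)$-persistent on $[0,\tau_*]$, with $\Delta\le c_0\varepsilon^2/(\Lambda\ell)^2$.*

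*Then $p_{\tau_*}$ can be sampled within total variation $\varepsilon$ in time $\mathrm{poly}(T,N,H,D,\Lambda,\ell,1/\gamma,1/\varepsilon)$. The algorithm uses only samples from $p_0$ and evaluations of its weight, of $f$, and of $K$ on complete traces. Moreover,*

$$\max_{y\in\mathcal C}\Big|\log\frac{p_\tau(y)}{p^\star(y)}\Big|\le e^{-A\tau}\big(D+2b/A+2bD\tau\big),\tag{2}$$

*so a horizon $\tau_*=O\big(A^{-1}\log(\Lambda(2+D)/\varepsilon)\big)$ reaches the equilibrium within $\varepsilon$.*

**One bank suffices.** Suppose every correct trace has a parse. One run of either algorithm uses polynomially many initial samples, say $M$ in expectation. Supplying them through Theorem 4.1 at accuracy $\varepsilon/M$ adds at most $\varepsilon$ to the expected error. A single polynomial bank thus supports unlimited sampling from the equilibrium.

## 6 TWO LIMITS

**Proposition 6.1** (Reweighting fails)**.** *For every $T=2d$ there is an instance of Theorem 5.2 with $N,H,\Lambda=O(T)$ and $D=0$, whose flow is $(1/10,0)$-persistent for all time. On this instance, every policy supported on $n$ samples from $p_0$ has expected distance at least $1-(n+1)e^{-d/25}$ from $p^\star$. Throughout the flow, the two halves of a trace share at least $0.3d$ nats of information.*

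The last sentence shows that these tasks need not have any small left-to-right state.

**Proposition 6.2** (Rare rules must be paid for)**.** *Let $T\ge4$ and $0<\gamma\le1/10$. There is a family of $(\gamma,0)$-persistent paths with $N=O(T)$ and $\ell=2\log(1/\gamma)$ with the following property. Any algorithm using at most $1/(4\gamma)$ initial samples and $2^{T-3}$ oracle calls has error at least $2/5$ on some member.*

## 7 CONCLUDING INSIGHTS

On compositional tasks, a population need not store a diverse portfolio of solutions in order to generate one. It is enough to keep the rules at visible frequencies, and the verifier decides which recombinations are legal. This also sharpens the meaning of collapse. Losing a solution can be repaired in polynomial time, whereas recovering a lost rule can require exponentially many queries.

**Scope and limitations.** Our algorithms are samplers that keep the verifier in the loop, and we do not analyze neural weight updates. The polynomials have high degree, so the results establish tractability and are not practical budgets. Separability is exact, and general transformer policies and Gaussian embedding kernels need not satisfy it. Theorems 5.1 and 5.2 assume persistence, while Theorem 4.1 does not.

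# Supplementary Materials

**Guide.** Appendix A extracts nearly balanced policies from a stirred population. Appendix B shows that balance forces factorization. Appendix C combines these facts to prove Theorems 4.1 and 5.1. Appendix D treats DCR, and Appendix E proves the three propositions. We write $p(F)=\sum_yp(y)F(y)$, and $a=a'\pm\eta$ means $|a-a'|\le\eta$.

## A FROM A POPULATION TO A BALANCED POLICY

The *imbalance* of a law $\mu$ under a Markov kernel $P$ is

$$a_P(\mu)=\sum_{\xi,\xi'}\big|\mu(\xi)P(\xi,\xi')-\mu(\xi')P(\xi',\xi)\big|.$$

It is convex in $\mu$, and $|a_P(\mu)-a_P(\mu')|\le2\|\mu-\mu'\|_1$. Each move reads and changes at most two members, so it also defines a kernel on pairs of traces. A refresh leaves the second trace of the pair fixed.

**Lemma A.1** (Balance and decorrelation)**.** *Let $\zeta\in(0,1)$, $h\ge(k+1)H$, $L=\lceil324h/\zeta^4\rceil$, $n\ge L^2$, and $t\ge8nh/\zeta^2$. Stir a population of correct traces whose columns are exchangeable. Choose $J$ independently and uniformly from $\{0,\dots,L-1\}$. Let $q_s$ be the law of $Y_{1,s}$ given $J$ and the last $J$ columns. Then:*

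1. *$\mathbb E\,a_P(q_s\otimes q_{s'})\le\zeta$ for every available move $P$ on $(Y_{1,s},Y_{2,s'})$;*
2. *$\mathbb E\big|\frac1n\sum_iF(Y_{i,s})-q_s(F)\big|\le\zeta$ for every fixed $F$ with $|F|\le1$.*

*Proof.* **Step 1: the whole population is balanced.** Let $\mu_v$ be its law at time $v>0$. For a move $P$, put $W_P(\xi,\xi')=\mu_v(\xi)P(\xi,\xi')$. Reversibility and Pinsker's inequality give

$$-\frac d{dv}\mathrm{KL}(\mu_v\|\Pi_k)=\sum_P\mathrm{KL}(W_P\|W_P^\top)\ge\frac12\sum_Pa_P(\mu_v)^2 .$$

The initial divergence is at most $nh$. Integrate over $[0,t]$ and use convexity and Cauchy–Schwarz. The stirred law $\bar\mu=t^{-1}\int_0^t\mu_v\,dv$ then satisfies

$$a_P(\bar\mu)\le\sqrt{2nh/t}\le\zeta/2 .$$

Its columns $Z_1,\dots,Z_n$ are still exchangeable.

**Step 2: conditioning decorrelates.** Let $h_j\in[0,h]$ be the entropy of $Z_1$ given $j$ other columns. By exchangeability, the mutual information of $Z_1$ and $Z_2$ given the last $j$ columns is $h_j-h_{j+1}$. Its average over $j<L$ is at most $h/L$.

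Let $\nu$ be the conditional law of $(Y_{1,s},Y_{2,s'})$. Pinsker's and Jensen's inequalities give

$$\mathbb E\|\nu-q_s\otimes q_{s'}\|_1\le\sqrt{2h/L}.\tag{3}$$

**Step 3: the two claims.** The move does not change the revealed columns. Summing out all other members except its two arguments therefore gives $\mathbb E\,a_P(\nu)\le a_P(\bar\mu)$. With (3), this proves item 1.

For item 2, expand the square of the deviation into $n^2$ terms. At most $3Ln$ are diagonal or involve a revealed column, and each of these is at most $4$. By (3), every other term has expectation at most $4\sqrt{2h/L}$. The second moment is thus at most

$$12L/n+4\sqrt{2h/L}\le18\sqrt{h/L}\le\zeta^2.\qquad\square$$

## B BALANCED POLICIES FOLLOW THE HIDDEN GRAMMAR

### B.1 Local factorization

For a finite measure $p$ on $\mathcal C$, a goal $g$, and a rule $r$ with head $g$, define

$$p^g(o)=p(\{o\}\times X_g),\qquad p_g(x)=\frac{p(O_g\times\{x\})}{p(R_g)},\qquad\theta_r(p)=\frac{p(B_r)}{p(R_g)}.$$

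The *defect* of $p$ is

$$\max_g\sum_{y,y'\in R_g}\big|p(y)p(y')-p(\tilde y)p(\tilde y')\big|,$$

with offspring taken at $I_g$. Admissible policies have defect zero. By separability, a crossover at $I_g$ between members of $R_g$ is always accepted, as is its reverse. Hence the $g$th sum for a policy $q$ is at most the imbalance of $q\otimes q$ under that crossover.

**Lemma B.1.** *Let $p$ have defect at most $\delta$. If $p(R_g)>0$, then*

$$\sum_{(o,x)\in R_g}\big|p(o,x)-p^g(o)p_g(x)\big|\le\frac{\delta}{p(R_g)}.\tag{4}$$

*For a binary rule with $p(B_r)>0$,*

$$\sum_{x_1\in X_{g_1},\,x_2\in X_{g_2}}\big|p_g(x_1x_2)-\theta_r(p)\,p_{g_1}(x_1)p_{g_2}(x_2)\big|\le\frac{2\delta}{p(B_r)p(R_g)}.\tag{5}$$

*For a terminal rule, $p_g(a)=\theta_r(p)$ exactly.*

*Proof.* Moving the sum over $y'$ inside the absolute value in the defect gives (4). The terminal identity is the definition of $\theta_r$.

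For (5), set $M(x_1,x_2)=p(O_g\times\{x_1x_2\})$ and $M_2(x_2)=\sum_{x_1}M(x_1,x_2)$. Apply (4) to $g_1$, restrict to $B_r\subseteq R_{g_1}$, and sum out $o\in O_g$. Then do the same for $g_2$, summing out both $o$ and $x_1$. This gives

$$\|M-p_{g_1}\otimes M_2\|_1\le\frac{\delta}{p(B_r)},\qquad\|M_2-p(B_r)p_{g_2}\|_1\le\frac{\delta}{p(B_r)}.$$

Combine the two bounds and divide by $p(R_g)$. $\square$

### B.2 Rigidity along a ladder

Repeated reweighting can amplify a total-variation error exponentially. We avoid this by measuring errors in the rule weights, where they only add, up to rescalings that cancel along every parse.

**Lemma B.2** (Rigidity)**.** *There is an absolute constant $c>0$ with the following property. Let $\pi_0,\dots,\pi_k$ be admissible, with $\gamma$-cores $\mathcal R_0\supseteq\dots\supseteq\mathcal R_k$, the last having deficit $\Delta$. Suppose $u_s:=\log(\pi_{s+1}/\pi_s)$ satisfies $|u_s|\le1/2$. Let $0<\omega\le1/4$ and*

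$$\delta\le\frac{c\,\omega^2\gamma^5}{NT(k+1)}.$$

*Let $p_0,\dots,p_k$ be measures on $\mathcal C$ such that:*

1. *each has mass at most $2$ and defect at most $\delta$;*
2. *$p_0(\mathcal C)=1$, and $|p_0(B)-\pi_0(B)|\le\delta$ whenever $B$ is some $B_r$ or $R_g$;*
3. *$p_{s+1}(\mathcal C)=p_s(e^{u_s})$ and $\|p_{s+1}-e^{u_s}p_s\|_1\le\delta$.*

*Then $\sum_y(\pi_k(y)-p_k(y))_+\le\Delta+2\omega$.*

*Proof.* If $\mathcal R_k$ is empty, then $\Delta=1$ and there is nothing to prove. Otherwise put $\eta=\omega/(3T(k+1))$. Note that every goal occurring in a core heads some rule of that core.

At level $s$, write $p=p_s$ and $\pi=\pi_s$. We show by induction that there are scales $c_g>0$, with $c_{\rm root}=p(\mathcal C)$, such that every $r\in\mathcal R_s$ with head $g$ satisfies

$$p(B_r)\ge\gamma/8,\qquad c_g\le48/\gamma,\tag{6}$$

$$\Big|\log\frac{\theta_r(p)}{\theta_r(\pi)}+\log c_g-\sum_{g'\text{ child of }r}\log c_{g'}\Big|\le(s+1)\eta.\tag{7}$$

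For $s=0$, take all $c_g=1$ and use hypothesis 2 together with $\pi_0(B_r)\ge\gamma$. Now assume (6) and (7) at level $s$.

**Step 1: most parsed traces have the right mass.** Call $x\in X_g$ *matched* if

$$e^{-\omega}\le\frac{c_g\,p_g(x)}{\pi_g(x)}\le e^{\omega}.$$

For a binary rule $r\in\mathcal R_s$, call $(x_1,x_2)$ *faulty* unless $p_g(x_1x_2)$ is within a factor $e^{\eta}$ of $\theta_r(p)p_{g_1}(x_1)p_{g_2}(x_2)$. By (5), (6), and $1-e^{-\eta}\ge\eta/2$,

$$(p_{g_1}\otimes p_{g_2})(\text{faulty pairs})\le\frac{4\delta}{\eta\,p(B_r)^2}\le\frac{256\,\delta}{\eta\gamma^2}.\tag{8}$$

Suppose a subtree of a parse in $\mathcal R_s$ has no faulty node. Multiply the rule relations over that subtree. They hold exactly for $\pi$, by Lemma B.1, and the scales of interior goals cancel in (7). The total logarithmic error is at most $2T(s+1)\eta+T\eta\le\omega$, so the subtree's filling is matched.

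Call a trace *sound* if it has a parse in $\mathcal R_s$ and none of its parses in $\mathcal R_s$ has a faulty node. A parsed but unsound trace has a lowest faulty node in some parse, and both children of that node are matched. For a fixed rule, the $\pi$-mass of such traces is at most

$$\sum_{\substack{(x_1,x_2)\text{ faulty}\\ \text{both matched}}}\pi_{g_1}(x_1)\pi_{g_2}(x_2)\le e^{2\omega}\Big(\frac{48}{\gamma}\Big)^2\frac{256\,\delta}{\eta\gamma^2},$$

by (6) and (8). Summing over at most $N$ rules gives $O(c\,\omega\gamma)$, which is at most $\min\{\omega,\gamma/2\}$ for small $c$.

A sound trace is matched at the root, so $p(y)\ge e^{-\omega}\pi(y)$. When $s=k$, this proves the lemma.

**Step 2: the bounds in (6) improve.** For $r\in\mathcal R_s$, the sound traces in $U_r(\mathcal R_s)$ have $\pi$-mass at least $\gamma/2$, and hence $p$-mass at least $\gamma/4$. Thus $p(B_r)\ge\gamma/4$.

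Their fillings at the head $g$ are matched. Since $p(R_g)\le2$, matched fillings have $p_g$-mass at least $\gamma/8$. Summing $c_gp_g(x)\le2\pi_g(x)$ over them gives $c_g\le16/\gamma$.

**Step 3: passing to the next level.** Write $p'=p_{s+1}$ and $\pi'=\pi_{s+1}$, and fix $r\in\mathcal R_{s+1}$ with head $g$. Step 2 gives

$$p'(B_r)\ge e^{-1/2}\gamma/4-\delta\ge\gamma/8 .$$

Define $\chi_g=\pi'_g/\pi_g\le e$ and $\psi_g=(\pi')^g/\pi^g$. Lemma B.1 with zero defect shows that $e^{u_s(o,x)}=\psi_g(o)\chi_g(x)$ on $R_g$. It also shows that, on $B_r$,

$$\chi_g(x)=\frac{\theta_r(\pi')}{\theta_r(\pi)}\prod_{g'}\chi_{g'}(x_{g'}).$$

Here and below, products run over the children of $r$, and $x_{g'}$ is the child's filling.

By (4), $p$ is within $\delta/p(R_g)$ of $p^g\otimes p_g$ on $R_g$. By (4) and (5), it is within $3\delta/p(B_r)$ of $p^g(o)\theta_r(p)\prod_{g'}p_{g'}(x_{g'})$ on $B_r$. Integrate $e^{u_s}\le2$ against these approximations and use hypothesis 3. With $\bar\psi_g=p^g(\psi_g)$ and $\bar\chi_g=p_g(\chi_g)$, we obtain

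$$p'(R_g)=\bar\psi_g\,\bar\chi_g\pm O(\delta/\gamma),$$

$$p'(B_r)=\bar\psi_g\,\theta_r(p)\,\frac{\theta_r(\pi')}{\theta_r(\pi)}\prod_{g'}\bar\chi_{g'}\pm O(\delta/\gamma).$$

Both left sides are at least $\gamma/8$, so the relative errors are $O(\delta/\gamma^2)$, which is at most $\eta/4$. Dividing gives

$$\log\frac{\theta_r(p')}{\theta_r(\pi')}=\log\frac{\theta_r(p)}{\theta_r(\pi)}+\sum_{g'}\log\bar\chi_{g'}-\log\bar\chi_g\pm\eta .$$

The new scales $c'_g=c_g\bar\chi_g$ therefore satisfy (7) at level $s+1$. By Step 2, $c'_g\le16e/\gamma\le48/\gamma$. Finally, $c'_{\rm root}=p(e^{u_s})=p'(\mathcal C)$. This completes the induction. $\square$

## C PROOFS OF REGENERATION AND TRANSPORT

### C.1 Proof of Theorem 4.1

**Step 1: a large core exists.** Set $\gamma=\varepsilon/(4N)$ and $\omega=\varepsilon/8$. Start with all rules and repeatedly delete any $r$ with $\pi(U_r(\mathcal R))<\gamma$. Only traces in $U_r(\mathcal R)$ can lose their last parse at that deletion. The result is a $\gamma$-core of deficit at most $\pi(\text{no parse})+\varepsilon/4$.

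**Step 2: the hypotheses of rigidity hold.** Take the largest $\delta$ allowed in Lemma B.2 for $k=0$, and put $\zeta=\varepsilon\delta/(6N)$. Apply Lemma A.1 conditionally on the bank, obtaining a random policy $q$ with $\mathbb E[q\mid\text{bank}]=q_{\rm bank}$.

Without conditioning on the bank, the stirred population has the stationary law $\pi^{\otimes n}$. Its frequency of any fixed set $B$ is therefore within $n^{-1/2}\le\zeta$ of $\pi(B)$ in expectation. Item 2 of Lemma A.1 gives $\mathbb E|q(B)-\pi(B)|\le2\zeta$. Item 1 bounds the expectation of each sum in the defect by $\zeta$.

By Markov's inequality, the hypotheses of Lemma B.2 hold for $p_0=q$ except with probability $3N\zeta/\delta=\varepsilon/2$. When they hold,

$$\mathrm{TV}(q,\pi)\le\pi(\text{no parse})+\varepsilon/2 .$$

Convexity of total variation finishes the proof. The context-free statement follows from Proposition 3.1. $\square$

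### C.2 Proof of Theorem 5.1

Rigidity prevents the loss of good traces. We must also prevent traces outside the core from taking over the upper levels, and this is the purpose of the upward shifts.

Index the policies by level, and set

$$\varepsilon_1=\varepsilon/4,\qquad\kappa=\frac{\varepsilon_1^2}{4\ell^2},\qquad m=\lceil4\ell^2/\kappa\rceil,\qquad\omega=\kappa/16 .$$

Then $\Delta\le\kappa/8$ and $|u_s|\le\ell/m\le\kappa/4$. Take the largest $\delta\le\kappa/(8\ell)$ allowed in Lemma B.2 for $k=m$.

Let $Y^k$ be the population at the end of phase $k$. For $j\le\min\{k+1,m\}$, define

$$S_{k,j}=\frac1n\sum_{s<j}\sum_iu_s(Y^k_{i,s}).$$

We use the events

$$\mathcal G_k=\{S_{j,j+1}\ge-\kappa\text{ for all }j<k\},\qquad\mathcal E_k=\Big\{\max_{j\le k}S_{k,j}>\varepsilon_1\Big\}.$$

**Step 1: a change of measure.** For every function $F$,

$$\mathbb E\Big[\exp\Big(n\sum_{j<k}S_{j,j+1}\Big)F(Y^k)\Big]=\Pi_k(F).\tag{9}$$

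This follows by induction on $k$. Weighting each level-$s$ member by $e^{u_s}$ turns its law $\pi_s$ into $\pi_{s+1}$. Shifting and adding a fresh bottom level then gives $\Pi_{k+1}$, which stirring preserves.

Under $\Pi_k$, the sum $S_{k,j}$ has at most $nm$ independent terms. Each has absolute value at most $\ell/(nm)$, and its mean is nonpositive because $\pi_s(u_s)=-\mathrm{KL}(\pi_s\|\pi_{s+1})$. Hoeffding's inequality gives

$$\Pi_k(\mathcal E_k)\le m\exp\Big(-\frac{\varepsilon_1^2nm}{2\ell^2}\Big)=me^{-2nm\kappa}.$$

On $\mathcal G_k$, the weight in (9) is at least $e^{-nm\kappa}$. Hence

$$\Pr(\mathcal G_k\cap\mathcal E_k)\le me^{-nm\kappa}.\tag{10}$$

**Step 2: balanced policies in phase $k$.** Apply Lemma A.1, with $h=(m+1)H$, to the unconditional law of $Y^k$. This gives $q_0,\dots,q_k$. Let $\mathcal H_k$ be the event that:

- the refresh, the exchanges, and the crossovers at all segments $I_g$ have imbalance at most $\delta/4$ on the corresponding product laws;
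- for each $s<k$, the level-$s$ average of $u_s$ is within $\delta\ell/m$ of $q_s(u_s)$.

There are $O(Nm)$ conditions. By Markov's inequality, an inverse-polynomial $\zeta$ ensures $\Pr(\mathcal H_k^c)\le\varepsilon/(4(m+1))$. Choose $n$ large enough that (10) obeys the same bound. All parameters remain polynomial.

Put $Z_j=\prod_{s<j}q_s(e^{u_s})$. By Jensen's inequality and Hoeffding's lemma,

$$0\le\log Z_j-\sum_{s<j}q_s(u_s)\le\frac{\ell^2}{2m}\le\frac\kappa8 .$$

Consequently, on $\mathcal H_k$,

$$|\log Z_j-S_{k,j}|\le\kappa/4\qquad(j\le k).\tag{11}$$

**Step 3: applying rigidity.** Work on $\mathcal H_k\setminus\mathcal E_k$, and set $p_s=Z_sq_s$. By (11), $Z_s\le e^{\varepsilon_1+\kappa/4}\le2$, so each $p_s$ has defect at most $\delta$. The refresh imbalance is at least $\|q_0-\pi_0\|_1$. Thus hypotheses 1 and 2 of Lemma B.2 hold.

For hypothesis 3, write $v=e^{u_s}\le2$. The exchange imbalance equals

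$$\sum_{y,y'}\frac{\big|q_s(y)v(y)q_{s+1}(y')-q_s(y')v(y')q_{s+1}(y)\big|}{\max\{v(y),v(y')\}}\ \ge\ \frac12\big\|vq_s-q_s(v)q_{s+1}\big\|_1 .$$

Multiplying by $2Z_s\le4$ gives $\|vp_s-p_{s+1}\|_1\le\delta$. The equality of masses holds by the definition of $Z_{s+1}$. Lemma B.2 now yields

$$\sum_y\big(\pi_k(y)-Z_kq_k(y)\big)_+\le\Delta+2\omega\le\kappa/4 .\tag{12}$$

**Step 4: closing the induction.** By (12), $Z_k\ge1-\kappa/4$, so $\log Z_k\ge-\kappa/2$. For $k<m$, (11) then gives

$$S_{k,k+1}\ge S_{k,k}-\kappa/4\ge-\kappa .$$

Hence $(\mathcal G_k\cap\mathcal H_k)\setminus\mathcal E_k\subseteq\mathcal G_{k+1}$. Since $\mathcal G_0$ always holds, a union bound shows that $\mathcal H_m\setminus\mathcal E_m$ has probability at least $1-\varepsilon/2$. On that event,

$$\mathrm{TV}(q_m,\pi_m)\le\kappa/4+(Z_m-1)_+\le\kappa/4+e^{\varepsilon_1+\kappa/4}-1\le\varepsilon/2 .$$

The output law is $\mathbb E\,q_m$, so its error is at most $\varepsilon$. $\square$

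## D PROOF OF THEOREM 5.2

**Step 1: the flow in feature space.** On $\mathcal C$, define

$$p_{\tau,z}\propto\exp\Big(e^{-A\tau}\log p_0+(1-e^{-A\tau})f-\langle z,\Phi\rangle\Big),\qquad\mu(\tau,z)=p_{\tau,z}(\Phi).$$

These policies are admissible. Substitution in (1) shows that $p_\tau=p_{\tau,z_\tau}$, where

$$\dot z=-Az+b\,\mu(\tau,z),\qquad z_0=0 .$$

Thus $\|z\|\le b/A$ and $\|\dot z\|\le2b$.

Consider any curve $z$ obeying these two bounds. The time derivative of its log-weight has oscillation at most $AD+4b$. Hence $\log p_{\tau,z}$ is $\Gamma$-Lipschitz in time. It is also bounded below by $-(2H+D+2b/A)$.

For every real function $F$, we have $\|\mathrm{Cov}(\Phi,F)\|\le\operatorname{osc}F$. The exact flow therefore satisfies $\|\ddot z\|\le2b\Gamma$.

**Step 2: contraction.** The Jacobian of $\mu$ in $z$ is $-\mathrm{Cov}(\Phi)$, and $0\preceq\mathrm{Cov}(\Phi)\preceq I$. So for $\eta\Gamma\le1$, the Euler map

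$$z\mapsto(1-\eta A)z+\eta b\,\mu(\tau,z)$$

is $(1-\eta A)$-Lipschitz. Its one-step error along the exact flow is at most $\eta^2b\Gamma$.

**Step 3: simulation.** Put $\varepsilon'=\varepsilon/(64\Lambda)$. Divide $[0,\tau_*]$ into $\lceil\ell/\varepsilon'\rceil$ steps of length $\eta$, so that $\eta\Gamma\le\varepsilon'$. Starting from $\hat z_0=0$, set

$$\hat z_{(j+1)\eta}=(1-\eta A)\hat z_{j\eta}+\eta b\,\hat\mu_j,$$

and interpolate linearly. Here $\hat\mu_j$ averages $\Phi$ over $M$ independent conveyor runs, at accuracy $\varepsilon'$, along the path $p_{\tau,\hat z_\tau}$ built so far.

Each $\hat z_\tau$ is a combination of sampled features, so the weights require only kernel evaluations. The curve $\hat z$ obeys the two bounds of Step 1.

We claim that, with probability at least $1-\varepsilon/4$, the error $\|\hat z_\tau-z_\tau\|$ is at most $\varepsilon/16$ throughout. Suppose this holds up to time $j\eta$. The simulated and exact densities then differ by a factor of at most $e^{\varepsilon/8}\le2$. The simulated path is therefore $(\gamma/2,2\Delta)$-persistent, and Theorem 5.1 applies if $c_0=2^{-22}$.

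The bias of $\hat\mu_j$ is at most $2\varepsilon'$. By Chebyshev's inequality, its sampling error exceeds $\varepsilon'$ with probability at most $1/(M\varepsilon'^2)$. Outside that event, the errors $E_j$ at grid points satisfy

$$E_{j+1}\le(1-\eta A)E_j+\eta b(3\varepsilon'+\eta\Gamma).$$

It follows that $E_{j+1}\le4(b/A)\varepsilon'$. Between grid points the error increases by at most $4b\eta\le\varepsilon'$. The total is at most $4\Lambda\varepsilon'=\varepsilon/16$. A union bound with polynomial $M$ proves the claim.

One more conveyor run now samples $p_{\tau_*}$ with error at most $\varepsilon/4+\varepsilon/8+\varepsilon'\le\varepsilon$.

**Step 4: the equilibrium.** The first-order condition for $p^\star$ reads $p^\star=p_{\infty,z^\star}$, where $Az^\star=b\,\mu(\infty,z^\star)$. In particular, $\|z^\star\|\le b/A$. The covariance bound gives

$$\|\mu(\tau,z^\star)-\mu(\infty,z^\star)\|\le De^{-A\tau}.$$

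Since $-\mu(\tau,\cdot)$ is monotone, for almost every $\tau$ we have

$$\frac d{d\tau}\|z_\tau-z^\star\|\le-A\|z_\tau-z^\star\|+bDe^{-A\tau}.$$

Hence $\|z_\tau-z^\star\|\le e^{-A\tau}(b/A+bD\tau)$. The difference between the log-weights of $p_\tau$ and $p^\star$ has oscillation at most $De^{-A\tau}+2\|z_\tau-z^\star\|$. This proves (2). $\square$

## E CONSTRUCTIONS

### E.1 Proof of Proposition 3.1

Create a goal for each proper segment, nonterminal $S'$, and pair of automaton states $(\sigma,\sigma')$.

- Its fillings are the strings of the right length that derive from $S'$ and take $\sigma$ to $\sigma'$.
- Its contexts are the pairs $(u,v)$ of the right lengths such that the start symbol derives $uS'v$ and reading $u$ leads to $\sigma$.

Discard empty goals. Create one rule for each production, segment, split point, and consistent choice of boundary states. On the full segment, use productions of the start symbol and take the root as head.

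The box containments follow by substituting derivations into one another. Every derivation of a correct trace gives a parse. On each $R_g$, the states entering and leaving the segment are fixed. So $\sum_tF_t(\sigma_{t-1},y_t)$ is a function of the context plus a function of the filling, and is therefore separable. $\square$

### E.2 Proof of Proposition 6.1

Let $\mathcal C$ consist of the binary strings $a_1\cdots a_da_d\cdots a_1$, in which $d$ choices are opened and then discharged in reverse order. The base model emits independent tokens, each equal to $1$ with probability $3/4$. Under $p_0=p_{\rm base}(\cdot\mid\mathcal C)$, the $a_j$ are independent and equal $1$ with probability $9/10$.

Let $K$ be the fraction of positions at which two traces agree, and let $U$ be constant. Take $b=1/4$ and $\beta_{\rm KL}=A=1/(50d)$. Then $D=0$, and $f$ and $\Phi$ are sums over positions.

The flow keeps the $a_j$ independent and identically distributed. Write $q=\Pr(a_j=1)$ and $x=\log(q/(1-q))$. Equation (1) becomes

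$$\dot x=-A(x-\log9)-\frac bd(2q-1).$$

Thus $q$ stays in $[1/2,9/10]$. At equilibrium, $2q-1\le0.08\log9$, so $q<0.59$.

Parse each central block by removing its first token and then its last. This takes $O(d)$ goals and rules. Each rule is used exactly when one $a_j$ has a specified value, so the flow is $(1/10,0)$-persistent.

Let $E=\{\sum_ja_j\le3d/4\}$. Hoeffding's inequality gives $p_0(E)\le e^{-d/25}$ and $p^\star(E)\ge1-e^{-d/25}$. A bank of $n$ samples meets $E$ with probability at most $ne^{-d/25}$, which gives the distance bound.

Finally, each half determines the other. Their mutual information is $d$ times the binary entropy of $q$, which is at least $0.3d$. $\square$

### E.3 Proof of Proposition 6.2

Let $\mathcal C=\{0^T,y^*\}$, where $y^*$ is a uniformly random nonzero binary string. Give each trace its own goals below the root. Let the log-odds of $y^*$ move linearly in time, so that its probability rises from $\gamma$ to $1-\gamma$. This path has the stated parameters.

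The initial samples contain $y^*$ with probability at most $1/4$. If they do not, the algorithm's transcript is the same for all $y^*$ until it queries that trace. Its queries and its output then include $y^*$ with probability at most

$$\frac{2^{T-3}+1}{2^T-1}\le\frac14 .$$

For some $y^*$, it therefore outputs $y^*$ with probability at most $1/2$, while the target probability is at least $9/10$. $\square$
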